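\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{ass}{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tX}{\widetilde X}
\newcommand{\R}{\mathbb R}
\newcommand{\WW}{\mathbb W}
\newcommand{\sU}{\mathsf U}
\newcommand{\cF}{\mathcal F}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}

\title{Efficient Local Estimation for Second-Order Jump-Diffusion Model
Using Gamma Asymmetric Kernels: Sharp Sampling Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A jump-diffusion is observed only through its integral, at step $\Delta$ up to
time $T$. For Gamma kernel local linear estimators of its first two
infinitesimal moments, Song and Wang stated a central limit theorem which, at
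the optimal interior bandwidth, requires $\Delta=o(T^{-14/5})$. We show that
their drift estimator can be inconsistent, and prove joint asymptotic normality
of corrected estimators when $\Delta=o(T^{-2/5})$, at interior and boundary
points. For smooth models with additive jumps we then find the smallest
asymptotic variance of a regular estimator of the smoothed drift, at every
sampling rate and for every local polynomial degree, and we attain it. The
jumps do not contribute to this variance. With smoothing parameter $h$, it is
finite at an interior point $x$ exactly when
$\lim\sigma^2(x)\Delta/(xh)<16(9+\sqrt3)/13$, and at a boundary point exactly
when $\Delta/h^2\to0$.
\end{abstract}

\section{Introduction}

Jump-diffusions describe quantities, such as interest rates and returns, that
combine small fluctuations with sudden moves. Often only the accumulated value
of such a quantity is recorded: a log price in place of a return, or a position
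in place of a velocity. This leads to the second-order jump-diffusion model
\begin{equation}\label{model}
\left\{\begin{array}{l}
dY_t=X_t\,dt,\qquad Y_0=0,\\[2pt]
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t+\int c(X_{t-},z)\,r(dt,dz).
\end{array}\right.
\end{equation}
Here $W$ is a Brownian motion and $r$ is an independent compensated Poisson
measure with intensity $f(z)\,dz\,dt$. The data are $Y_{t_i}$, $0\le i\le n$,
where $t_i=i\Delta$ and $T=n\Delta\to\infty$. Put $C_j(y)=\int c^j(y,z)f(z)dz$.
The functions of interest are $\mu$ and $M=\sigma^2+C_2$.

Without jumps, Nicolau \cite{ni} introduced kernel estimators for
(\ref{model}), Comte, Genon-Catalot and Rozenholc \cite{cgr} bounded the $L^2$
risk of penalized least squares, and Ji and Zhu \cite{jz} gave uniform rates.
Gloter and Gobet \cite{gg} showed that averaging loses no information about a
parameter in $\sigma$. With jumps, Funke and Schmisser \cite{fs} bounded the
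$L^2$ risk for the drift. Pointwise limit laws were stated by Song and Wang
\cite{sw} for local linear estimators with the Gamma kernel of Chen \cite{ch},
by Song, Chen and Wang \cite{scw} for ordinary kernels, and by Song, Hou and
Zhou \cite{shz} for local constant Gamma estimators.

Both \cite{sw} and \cite{scw} assume $Th^{-1}\sqrt{\Delta\log(1/\Delta)}\to0$,
where $h$ is the smoothing parameter. For the optimal interior choice
$h\asymp T^{-2/5}$ in \cite{sw}, this calls for more than $T^{19/5}$
observations. To our knowledge, neither the weakest sampling condition for such
a limit law nor its best possible variance has been determined. We improve the
main theorem of \cite{sw} (Theorem 2 there) in two stages.

Firstly, we repair and extend it. The drift estimator of \cite{sw} has the
wrong limit already for an Ornstein--Uhlenbeck process. For new estimators,
Theorem \ref{t1} gives a joint limit law, with the interior bias and variances
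announced in \cite{sw} and with corrected boundary constants. It only asks that
$\sqrt\Delta$ be small compared with the width of the kernel. At the optimal
bandwidth this means $n/T^{7/5}\to\infty$.

Secondly, for smooth models with additive jumps, Theorems \ref{t2} and \ref{t3}
determine the best limit law for the drift at every sampling rate. Averaging
retains an explicit fraction $J(\sigma^2\Delta\xi^2)$ of the information on the
drift at spatial frequency $\xi$. It follows that the factor $M$ in the
variance can be lowered to $\sigma^2$, that the sampling condition of Theorem
\ref{t1} cannot be weakened for regular estimators, and that regular estimation
breaks down at an explicit threshold. These results cover local polynomials of
all degrees, which the construction in \cite{sw} does not reach.

Several of our tools are borrowed. Lagging the design point is the device of
\cite{ni,cgr}, and the bias caused by overlapping differences is known in
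parametric problems \cite{gl,brb}. Our response for $M$ uses the autocovariance
correction of Zhou \cite{zh}. The lower bound reveals $X$ at the ends of long
blocks, following Gloter and Jacod \cite{gj} and \cite{gg}. The efficient
estimator draws on drift estimation through the derivative of the invariant
density \cite{ba}, deconvolution kernels \cite{sc}, extrapolation over sampling
steps \cite{st} and cosine estimators of volatility \cite{tt}. When $X$ itself
is observed, the effect of jumps on drift estimators is usually removed by
thresholding \cite{mr,glm}.

Section 2 gives the local linear estimators and the assumptions, and Section 3
the asymptotic results. Section 4 constructs the efficient estimator and
Section 5 concludes. All proofs are in Section 6.

\section{Local Linear Estimators and Assumptions}

The Gamma kernel is
\[
K_{x,h}(y)=\frac{y^{x/h}e^{-y/h}}{h^{x/h+1}\Gamma(x/h+1)}\,1\{y>0\}.
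\]
We let $h\to0$ and $0\le x=x_n\to x_0$. The width $b$ and the limiting shape
$k_0$ of the kernel depend on the position of $x$.
\begin{itemize}
\item \emph{Interior $x$:} $x/h\to\infty$, $b=\sqrt{xh}$, and $k_0$ is the
standard normal density.
\item \emph{Boundary $x$:} $x/h\to\kappa<\infty$, $b=h$, and $k_0$ is the
density of $G-\kappa$, where $G$ is Gamma with shape $\kappa+1$ and scale $1$.
\end{itemize}
The equivalent kernel $k_\ell$ of degree $\ell$ is $k_0$ times the polynomial
of degree at most $\ell$ for which $\int u^jk_\ell(u)du=1\{j=0\}$,
$0\le j\le\ell$.

Put $\tX_i=(Y_{t_i}-Y_{t_{i-1}})/\Delta$ and
$\lambda_i(s)=(1-|s-t_i|/\Delta)_+$. Integration by parts gives
\[
D_i:=\tX_{i+1}-\tX_i=\int\lambda_i(s)\,dX_s .
\]
Our responses and weights are
\begin{gather*}
R_i^{\mu}=D_{i+1}/\Delta,\qquad R_i^{M}=D_{i+1}(D_{i+1}+2D_{i+2})/\Delta,\\
K_i=K_{x,h}(\tX_i)\,1\big\{|\tX_i-\tX_{i-1}|\le\sqrt{h(x+h)}\big\}.
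\end{gather*}
For $g\in\{\mu,M\}$, the estimator $\hat g_n(x)$ is the component $\beta_0$ of
the solution of
\begin{equation}\label{iv}
\sum_{i=2}^{n-3}K_i\binom{1}{\tX_i-x}
\big\{R_i^g-\beta_0-\beta_1(\tX_{i+1}-x)\big\}=0 .
\end{equation}
The regressor $\tX_{i+1}$ is correlated with the noise in the response, so
$\tX_i$ is used as its instrument. The indicator in $K_i$ discards averages
that land near $x$ merely because the path jumps across $x$. Every estimator is
set to zero where it is undefined.

\begin{ass}\label{a1}
The functions $\mu,\sigma,c(\cdot,z)$ are continuous,
$|\mu(y)|+|\sigma(y)|\le C(1+|y|)$ and $|c(y,z)|\le\zeta(z)(1+|y|)$, where
$\int\zeta^qf\,dz<\infty$ for all $q\ge2$. Near $x_0$, $\mu$ and $M$ are twice
continuously differentiable.
\end{ass}

\begin{ass}\label{a2}
$X$ is stationary with moments of all orders, and its maximal correlation
coefficients satisfy $\int_0^\infty\rho(t)dt<\infty$. Near $x_0$, $X_0$ has a
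bounded density $p$, and $p(y)\to p_0>0$ as $y\to x_0$ through positive values.
\end{ass}

\begin{remark}
Jumps of infinite variation and a vanishing $\sigma$ are allowed. The condition
$\sum_i\rho(i\Delta)=O(\Delta^{-\alpha})$, $\alpha<1/2$, of \cite{sw} has to be
relaxed. Indeed $\rho(t)\ge\operatorname{corr}(X_0,X_t)\to1$ as $t\to0$, so
this sum is at least of order $1/\Delta$ for any nonconstant solution.
\end{remark}

The last assumption is used only in Theorems \ref{t2} and \ref{t3}. It allows
$f=0$.

\begin{ass}\label{a3}
$c(y,z)=z$, $\inf\sigma>0$, and $\mu$ and $\sigma$ have bounded derivatives of
every positive order.
\end{ass}

\section{Large sample properties}

\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold, with $Tb\to\infty$ and
$\Delta/b^2\to0$. Then $\hat\mu_n(x)$ and $\hat M_n(x)$ are consistent. If also
$Tb^5=O(1)$, then
\[
\sqrt{Tb}\left\{\binom{\hat\mu_n(x)-\mu(x)}{\hat M_n(x)-M(x)}
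-\frac{b^2B_*}{2}\binom{\mu''(x_0)}{M''(x_0)}\right\}
\stackrel{d}{\to}
N\left(0,\frac{V_*}{p_0}\begin{pmatrix}M&C_3\\C_3&C_4\end{pmatrix}(x_0)\right),
\]
where $B_*=\int u^2k_1$ and $V_*=\int k_1^2$. Explicitly:

(i) for interior $x$, $B_*=1$ and $V_*=1/(2\sqrt\pi)$;

(ii) for boundary $x$, $B_*=\kappa-2$ and
$\displaystyle V_*=\frac{2\kappa+5}{2\kappa+2}\cdot
\frac{\Gamma(2\kappa+1)}{2^{2\kappa+1}\Gamma^2(\kappa+1)}$.
\end{theorem}

\begin{remark}
For $b\asymp T^{-1/5}$ the sampling condition is $\Delta=o(T^{-2/5})$. That of
\cite{sw} implies $\Delta=o(T^{-14/5})$ in the interior and
$\Delta=o(T^{-12/5})$ at the boundary. The boundary formulas of \cite{sw} have
$\kappa+2$ for $B_*$ and lack the first factor of $V_*$.

The response $\frac32D_i^2/\Delta$ of \cite{sw} weights a squared jump at
relative position $s$ in its sampling interval by $\frac32\{s^2+(1-s)^2\}$.
This weight has mean square $21/20$. With $R_i^M$ every jump has weight one,
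which is why the variance is exactly proportional to $C_4$.
\end{remark}

The instrument in (\ref{iv}) is needed, as the next example shows.

\begin{proposition}\label{p1}
Let $dX_t=-X_tdt+\sqrt2\,dW_t$ be stationary, let $x>0$ be fixed,
$h\asymp T^{-2/5}$ and $\Delta=o(h^2)$. Then the local linear drift estimator
of \cite{sw} converges in probability to $\mu(x)-(1-x^2)/(3x)$.
\end{proposition}

We turn to efficiency. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner
product and norm of $L^2(\R)$, $\widehat g(\xi)=\int e^{-i\xi u}g(u)du$, and
$\sigma_0=\sigma(x_0)$. Fix a degree $\ell\ge0$. The centring in a local
polynomial limit law is the smoothed drift
\[
\theta_n(\mu)=\int k_\ell(u)\mu(x+bu)\,du
=\mu(x)+\frac{b^{\ell+1}\mu^{(\ell+1)}(x_0)}{(\ell+1)!}\int u^{\ell+1}k_\ell
+o(b^{\ell+1}).
\]
For a Schwartz function $g$, let $P_{n,g}$ be the law of the model with the
same initial distribution and with drift
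\[
\mu_{n,g}(y)=\mu(y)+(Tb)^{-1/2}g\big((y-x)/b\big).
\]
When $Tb^5\asymp1$, these perturbations have bounded second derivatives. An
estimator $\hat\theta_n$ is \emph{regular} with limit $\mathcal L$ if
$\sqrt{Tb}\{\hat\theta_n-\theta_n(\mu_{n,g})\}$ converges in law to
$\mathcal L$ under $P_{n,g}$ for every such $g$. As usual, this excludes
superefficiency. Under Assumption \ref{a3} the drift estimator of Theorem
\ref{t1} is regular for $\ell=1$, by (\ref{lin}), (\ref{lan}) below and Le Cam's
third lemma.

For $t\in[i-1,i]$, $i\in\mathbb Z$, put
$\phi_t(u)=(1\{u\le t\}-(i-u))1_{[i-1,i]}(u)$. Let $\Pi$ be the orthogonal
projection of $L^2(\R)$ onto the continuous piecewise linear functions with
integer knots, and let $e_t=\phi_t-\Pi\phi_t$. Then $(e_s,e_t)$ is the
covariance left in a Brownian path once its averages over all intervals
$[i-1,i]$ are known. Define $J(0)=1$ and
\begin{align}
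J(\nu)&=\frac\nu4\int_0^1\!\!\int_\R
\exp\Big\{-\frac\nu2|t-s|-\nu(e_s,e_t)\Big\}\,dt\,ds,\qquad\nu>0,\label{J}\\
V(\tau)&=\frac1{2\pi}\int_\R\frac{|\widehat k_\ell(\xi)|^2}{J(\tau\xi^2)}\,d\xi,
\qquad V(\infty)=\infty.\nonumber
\end{align}

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a3} hold, with $Tb\to\infty$ and
$\sigma_0^2\Delta/b^2\to\tau\in[0,\infty]$.

(i) If a regular estimator exists, then $V(\tau)<\infty$ and its limit is the
convolution of $N(0,\sigma_0^2V(\tau)/p_0)$ with some probability law.

(ii) $V(\tau)>V(0)=\|k_\ell\|^2$ for every $\tau>0$. For interior $x$,
\[
V(\tau)<\infty\quad\Longleftrightarrow\quad
\tau<\tau_*:=\frac{16(9+\sqrt3)}{13}\approx13.21 .
\]
For boundary $x$, $V(\tau)<\infty$ if and only if $\tau=0$.
\end{theorem}

The bound is attained by the estimator $\hat\theta_n^{a,m}$ of Section 4. It
has two tuning constants $a,m$ and uses no knowledge of $\mu$, $\sigma$ or $f$.

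\begin{theorem}\label{t3}
In the setting of Theorem \ref{t2}, let $V(\tau)<\infty$ and
$Tb^{2\ell+3}=O(1)$. For every Schwartz function $g$, under $P_{n,g}$,
\[
\sqrt{Tb}\,\{\hat\theta_n^{a,m}-\theta_n(\mu_{n,g})\}
\stackrel{d}{\to}N\big(0,\sigma_0^2V(\tau)/p_0\big),
\]
in the sense that $\lim_a\limsup_m\limsup_n$ of the L\'evy distance is zero.
There are $a_n,m_n\to\infty$ for which $\hat\theta_n^{a_n,m_n}$ is regular with
this limit.
\end{theorem}

\begin{remark}
Take $\ell=1$. For $\tau=0$, Theorem \ref{t3} keeps the bias of Theorem
\ref{t1} and multiplies the variance of the drift estimator by
$\sigma_0^2/M(x_0)$, which is less than one whenever there are jumps. Without
jumps, Theorems \ref{t1} and \ref{t2} show that a regular estimator with the
limit law of Theorem \ref{t1} exists if and only if $\Delta/b^2\to0$.
\end{remark}

\begin{remark}
The threshold $\tau_*$ concerns a given amount of smoothing. At an interior
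point it says that $h$ must asymptotically exceed $\sigma_0^2\Delta/(\tau_*x)$.
When $\tau$ is finite, this can be arranged by enlarging $h$ by a constant
factor, at the price of a larger bias.
\end{remark}

\section{Construction of the Efficient Estimator}

Fix a large $a$ and an integer $m\ge2$.

\textbf{Step 1: thinning.} Keep every $\lceil b^2/(a\Delta)\rceil$-th
observation, and let $\Delta$, $n$, $t_i$, $\tX_i$, $D_i$ refer to the new
grid. If $\tau>0$, this changes nothing for large $a$ and $n$. If $\tau=0$, the
new limit of $\sigma_0^2\Delta/b^2$ is $\sigma_0^2/a$. Put $u_i=(\tX_i-x)/b$.

\textbf{Step 2: pilot estimators.} Let $H$ be an even real Schwartz function
with $\widehat H=1$ on $[-1,1]$. Put $\varepsilon=\Delta^{1/4}$ and
$H_\varepsilon=\varepsilon^{-1}H(\cdot/\varepsilon)$. For $t=j\Delta$ define
\[
Z_{ij}=\frac{Y_{t_i+t}-Y_{t_i}}t,\qquad
R_{ij}=\frac{Y_{t_i+3t}-2Y_{t_i+2t}+Y_{t_i+t}}{t^2}.
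\]
With $n'=n-3(\ell+2)$ and $e\in\{0,1\}$, put
\[
P_e(y)=\sum_{j=1}^{\ell+2}(-1)^{j-1}\binom{\ell+2}{j}\frac1{n'}
\sum_{i=1}^{n'}H_\varepsilon(Z_{ij}-y)(R_{ij})^e .
\]
Choose $\pi_0,\dots,\pi_{\ell+1}$ with $\sum_l\pi_ll^j=\int u^jk_\ell$ for
$0\le j\le\ell+1$, and set
\[
\check\theta=\sum_l\pi_l\frac{P_1(x+lb)}{P_0(x+lb)},\qquad
\check\sigma^2=-3\log\frac{\sum_i(1+u_i^2)^{-1}\cos(D_i/\sqrt\Delta)}
{\sum_i(1+u_i^2)^{-1}} .
\]

\textbf{Step 3: correction.} The pilot $\check\theta$ does not see variation of
the drift at scale $b$. We recover it from an interpolation of the path. Let
$B$ be a Brownian motion and $\bar B_i=\int_{i-1}^iB_tdt$. For
$t\in[i-1,i]\subset[0,m]$, define a linear form $L_t$ on $\R^m$, whose
coefficients sum to one, by
\[
L_t(\bar B)=\bar B_i+E\big[B_t-\bar B_i\mid\bar B_{l+1}-\bar B_l,\ 1\le l<m\big],
\]
and put $v_m(t)=E(B_t-L_t(\bar B))^2$. With $\varphi_v$ the $N(0,v)$ density,
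let
\begin{equation}\label{F}
F^{\nu,g}(y)=-\frac{\sqrt\nu}2\int_0^m(g'*\varphi_{\nu v_m(t)})(L_t(y))\,dt .
\end{equation}
Take smooth even functions $0\le\chi_a\le1$, supported in
$a^{-1}\le|\xi|\le a^{1/4}$, with $\chi_a(\xi)\to1$ for $\xi\neq0$. Define
$\gamma_\nu$ by
$\widehat\gamma_\nu(\xi)=\chi_a(\xi)\widehat k_\ell(\xi)/J(\nu\xi^2)$. Finally,
\begin{gather*}
A_n(\nu)=\frac1{\sqrt{nb}}\sum_{0\le j<\lfloor n/m\rfloor}
F^{\nu,\gamma_\nu}(u_{jm+1},\dots,u_{jm+m}),\\
\hat\theta_n^{a,m}=\check\theta+\frac{\check\sigma}{P_0(x)\sqrt{Tb}}\,
A_n(\check\sigma^2\Delta/b^2).
\end{gather*}

\section{Conclusion}

When $\sqrt\Delta$ is small compared with the kernel width, the estimators
(\ref{iv}) are asymptotically linear in the same martingales as estimators based
on the whole path of $X$. When the two are comparable, averaging destroys
information about the drift, and $J$ measures the loss exactly. Our efficiency
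results concern the drift under additive jumps. They do not cover $M$ or
state-dependent jumps. The admissible growth of $a_n$ and $m_n$ is not explicit
and may depend on the model. We have not studied finite sample performance.

\section{Proofs}

\subsection{Some Technical Lemmas with Proofs}

Write $\jb u=(1+u^2)^{1/2}$, $U_s=(X_s-x)/b$, $u_i=(\tX_i-x)/b$,
$E_s=E[\cdot\mid\cF_s]$ and $\Omega(s,t)=\sup_{s\le v\le t}|X_v-X_s|$.
Constants do not depend on $n$.

If the $G_i$ are shifts by $i\Delta$ of a functional of the path over boundedly
many sampling intervals, then $\sum_i\rho(i\Delta)\le C/\Delta$ gives
\begin{equation}\label{mix}
\operatorname{Var}\Big(n^{-1}\sum_{i\le n}G_i\Big)\le CT^{-1}EG_0^2 .
\end{equation}
The same holds for time averages. Let $|\psi|\le C\jb\cdot^{-2}$, and let $g$
be continuous with polynomial growth. Then (\ref{mix}) and dominated
convergence give, for $Tb\to\infty$,
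\begin{equation}\label{lln}
\frac1{Tb}\int_0^T\psi(U_s)g(X_s)\,ds\stackrel p\to p_0\,g(x_0)\int\psi .
\end{equation}
In the boundary case we require here that $\psi=0$ on $(-\infty,-\kappa)$ or
that $p$ be continuous.

\begin{lemma}\label{l1}
For $q\ge2$ and $t\le2$ we have $E_s\Omega(s,s+t)^q\le Ct(1+|X_s|)^q$. Let
$|Z-X_s|\le C\Omega(s,s+t)$, $X^*=\sup_{[s,s+t]}|X|$, $0<\delta\le1$ and
$q\ge0$. For $y$ near $x_0$ and $A\ge0$,
\begin{gather}
E_s\Big[(1+X^*)^q\Big\langle\frac{Z-y}\delta\Big\rangle^{-2}\Big]
\le C\Big(1+\frac t{\delta^2}\Big)(1+|X_s|)^{q+2}
\Big\langle\frac{X_s-y}\delta\Big\rangle^{-2},\label{loc1}\\
E\Big[(1+|X_s|)^q\Big\langle\frac{X_s-y}\delta\Big\rangle^{-2};\,
|X_s-y|\ge A\delta\Big]\le\frac{C\delta}{1+A}+C\delta^2 .\label{loc2}
\end{gather}
\end{lemma}

\begin{proof}
The first bound follows from Kunita's inequality and Gronwall's lemma. It gives
(\ref{loc1}), since $\jb{u+v}^{-2}\le2\jb u^{-2}\jb v^2$. For (\ref{loc2}), use
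the bounded density on a fixed neighbourhood of $x_0$ and the moments of $X_0$
outside it.
\end{proof}

\begin{lemma}\label{l2}
Let $\Delta/b^2\to0$. Fix $j\ge0$ and put $\omega_i=bK_iu_i^j$,
$\psi(u)=u^jk_0(u)$, $\Omega_i=\Omega(t_{i-1},t_{i+3})$ and
$X_i^*=\sup_{[t_{i-1},t_{i+3}]}|X|$. For $r\in\{1,2\}$, $q\ge0$ and
$l\in\{0,1,2\}$,
\begin{gather}
E\big[|\omega_i|^r(1+|u_i|+X_i^*)^q\Omega_i^l\big]\le Cb\Delta^{l/2},\label{w1}\\
\sup_{t_i\le s\le t_{i+3}}E\big[|\omega_i-\psi(U_s)|^r(1+X_i^*)^q\big]=o(b).
\label{w2}
\end{gather}
Consequently $(nb)^{-1}\sum_i\omega_i\stackrel p\to p_0\int\psi$ if
$Tb\to\infty$.
\end{lemma}

\begin{proof}
The densities $u\mapsto bK_{x,h}(x+bu)$ are log-concave, with bounded means and
with variances tending to a positive limit. So they are bounded by
$Ce^{-|u|/C}$. They converge to $k_0$ locally uniformly, by Stirling's formula
in the interior case, and away from $-\kappa$ in the boundary case.

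If $K_i\ne0$ then $|u_i-u_{i-1}|\le C$. Hence
$|\omega_i|^r(1+|u_i|)^q\le C\jb{u_{i-1}}^{-2}$, and the right side is
$\cF_{t_{i-1}}$-measurable. Conditioning at $t_{i-1}$ and using Lemma \ref{l1}
gives (\ref{w1}) for $l=0,2$. The Cauchy--Schwarz inequality gives $l=1$.

For (\ref{w2}), condition at $t_{i-2}$ and put $U=U_{t_{i-2}}$. By Lemma
\ref{l1}, the event $|U|>A$, and in the boundary case the event
$|U+\kappa|<1/A$, contribute at most $Cb/A+Cb^2$. The remaining event has
probability $O(Ab)$. On it, $\Omega(t_{i-2},t_{i+3})/b\to0$ uniformly in
conditional probability. So the indicator in $K_i$ tends to one and the
conditional expectation tends to zero uniformly. Let $A\to\infty$. The last
claim follows from (\ref{w2}) and (\ref{lln}).
\end{proof}

The next two lemmas concern Brownian motion only. Fix $0<\tau<\infty$ and put
$\sU_t=u+\sqrt\tau B_t$. Let $\WW$ denote expectation over $B$ combined with
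Lebesgue integration over $u$. Let $\mathcal A_m$ be generated by the averages
$\bar\sU_1,\dots,\bar\sU_m$, and $\mathcal A_m^+$ by these and $\sU_0,\sU_m$.
Let $\mathcal S_0$ be the set of real functions with Fourier transform in
$C_c^\infty(\R\setminus\{0\})$; it is dense in $L^2(\R)$. Put
\[
\eta(g)=\int_0^mg(\sU_t)\,dB_t,\qquad
I(\gamma,g)=\frac1{2\pi}\int\widehat\gamma(\xi)\overline{\widehat g(\xi)}
J(\tau\xi^2)\,d\xi .
\]

\begin{lemma}\label{l3}
Let $\gamma,g\in\mathcal S_0$ and $F^g=F^{\tau,g}(\bar\sU)$. As $m\to\infty$,
\begin{gather*}
m^{-1}\WW[F^\gamma F^g]\to I(\gamma,g),\qquad
m^{-1}\WW[F^\gamma\eta(g)]\to I(\gamma,g),\\
m^{-1}\WW\big[\WW(\eta(g)\mid\mathcal A_m^+)^2\big]\to I(g,g).
\end{gather*}
\end{lemma}

\begin{proof}
Let $G$ be the Schwartz primitive of $g$. By It\^o's formula,
\begin{equation}\label{ito}
\eta(g)=\tau^{-1/2}\{G(\sU_m)-G(\sU_0)\}-\frac{\sqrt\tau}2\int_0^mg'(\sU_t)\,dt .
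\end{equation}
The first term has $L^2(\WW)$ norm at most $2\tau^{-1/2}\|G\|$ and does not
affect the limits.

Under $\WW$, the variable $\bar\sU_1$ has Lebesgue distribution and is
independent of $B$. Also $B_t-\bar B_i=\int\phi_t\,dB$ for $t\in[i-1,i]$. Apart
from $\bar\sU_1$, the field $\mathcal A_m$ is generated by the Wiener integrals
of the hat functions with peaks $1,\dots,m-1$. For $\mathcal A_m^+$ we add the
two half hats at $0$ and $m$. Let $\Pi_m$ be the projection onto the
corresponding span, and $e_t^m=\phi_t-\Pi_m\phi_t$. In both cases
$\sU_t=\mathsf m_t+\sqrt\tau\int e_t^m\,dB$, where $\mathsf m_t$ is measurable
and the integral is independent of the field. For $\mathcal A_m$ we have
$\mathsf m_t=L_t(\bar\sU)$, so the last term of (\ref{ito}) has conditional
expectation $F^g$. By orthogonality,
\[
\|e_s^m\|^2+\|e_t^m\|^2+\tau^{-1}\operatorname{Var}(\mathsf m_t-\mathsf m_s)
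=|t-s|+2(e_s^m,e_t^m).
\]
By Plancherel's theorem in $u$, the conditional expectations of the last term
of (\ref{ito}), for $\gamma$ and for $g$, therefore have inner product
\[
\frac1{2\pi}\int\widehat\gamma\,\overline{\widehat g}\;\frac{\tau\xi^2}4
\int_0^m\!\!\int_0^m
e^{-\tau\xi^2\{|t-s|/2+(e_s^m,e_t^m)\}}\,dt\,ds\,d\xi .
\]

Write $e_t^m-e_t=(\Pi\phi_t-\Pi_m\Pi\phi_t)-\Pi_me_t$, and let
$\min(t,m-t)\to\infty$. The hats form a Riesz basis of the range of $\Pi$, so
the first term tends to zero. Since $e_t$ is orthogonal to every full hat,
$\|\Pi_me_t\|\le C\|e_t1_{[0,1]\cup[m-1,m]}\|\to0$. Finally,
$\|e_t^m\|^2\le\|\phi_t\|^2\le1/3$, and $(e_s,e_t)$ is invariant under joint
integer shifts. Divide by $m$ and use dominated convergence.
\end{proof}

\begin{lemma}\label{l4}
$J$ is positive and continuous on $[0,\infty)$, analytic on $(0,\infty)$, and
less than one almost everywhere. Put $v_*=(9-\sqrt3)/96=1/\tau_*$. For every
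$\delta>0$ there is $c_\delta>0$ such that
\[
c_\delta e^{-(v_*+\delta)\nu}\le J(\nu)\le Ce^{-v_*\nu},\qquad\nu\ge1 .
\]
\end{lemma}

\begin{proof}
Since $|(e_s,e_t)|\le1/3$, $J$ is analytic on $(0,\infty)$ and
$e^{-\nu/3}\le J(\nu)\le e^{\nu/3}$.

We compute $v(t)=\|e_t\|^2$. Let $c_0$ be the least squared $L^2(0,\infty)$
norm of a linear spline with value $1$ at $0$. Then
$c_0=\min_y\{(1+y+y^2)/3+c_0y^2\}$, so $c_0=1/\sqrt{12}$. A spline equal to
$\alpha+\beta(u-\frac12)$ on $[0,1]$ thus has least squared norm
$(1+1/\sqrt3)\alpha^2+(1+\sqrt3)\beta^2/12$. For $t=\frac12+w$, $|w|\le\frac12$,
\[
\|\phi_t\|^2=\tfrac1{12}+w^2,\qquad\int\phi_t=w,\qquad
\int(u-\tfrac12)\phi_t(u)\,du=\tfrac12w^2-\tfrac1{24}.
\]
Since $\|\Pi\phi_t\|^2$ is the supremum of $(\phi_t,S)^2/\|S\|^2$ over splines
$S$,
\[
v(t)=\frac1{12}+w^2-\frac{\sqrt3\,w^2+3(w^2-\frac1{12})^2}{1+\sqrt3}
=v_*+\frac{3w^2(1-2w^2)}{2(1+\sqrt3)} .
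\]

Put $d(s,t)=|t-s|+2(e_s,e_t)$. For $s<t$ we have
$e_t-e_s=1_{(s,t]}-\Pi1_{(s,t]}$, so $d(s,t)\ge v(s)+v(t)$. As
$v(t)\ge v_*+w^2/4$, the region $|t-s|\le2$ contributes at most
$Ce^{-v_*\nu}$ to (\ref{J}). Since $d(s,t)\ge|t-s|-1$, the rest contributes at
most $Ce^{-\nu/2}$. The lower bound holds because $d$ is continuous and
$d(\frac12,\frac12)=2v_*$.

By Lemma \ref{l3}, $I(g,g)\le m^{-1}\WW[\eta(g)^2]=\|g\|^2$ on $\mathcal S_0$.
Hence $J\le1$. Being analytic and nonconstant, $J$ equals one only on a null
set.
\end{proof}

In the rest of this subsection Assumption \ref{a3} holds. Let
$\Lambda_t=\int_0^t\!\int z\,r(ds,dz)$, and let $X_t(y)$ be the solution
started at $y$.

\begin{lemma}\label{l5}
Let $0<t\le1$.

(i) For $j\ge1$ and $q\ge2$,
$E\sup_{s\le t}|\partial_y^j(X_s(y)-y)|^q\le Ct^{q/2}$.

(ii) Suppose $|g^{(j)}(y)|\le c_j(1+|y|)$ for all $j\ge0$. For every integer
$q\ge1$ there is $C$, depending on $g$ only through $(c_j)$, such that
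\[
\big|E[e^{i\xi X_t(y)}g(X_t(y))]\big|\le C(1+|y|)^C(|\xi|\sqrt t)^{-q}.
\]
\end{lemma}

\begin{proof}
Given $\Lambda$, the process $X-\Lambda$ solves a Brownian equation with
coefficients $\mu(\cdot+\Lambda_s)$ and $\sigma(\cdot+\Lambda_s)$. The bounds
on their derivatives do not depend on $\Lambda$. Differentiating in $y$ and
applying the Burkholder and Gronwall inequalities inductively gives (i). The
first derivative $\dot X$ is a continuous exponential with bounded
coefficients, so $\sup_{s\le1}\dot X_s^{\pm1}$ has all moments.

The Malliavin derivative with respect to $W$ is
\begin{equation}\label{mal}
\mathsf D_sX_t=\dot X_t\dot X_s^{-1}\sigma(X_s),\qquad s\le t .
\end{equation}
The iterated derivatives have moments bounded by polynomials in
$|y|+\sup_{s\le1}|\Lambda_s|$, uniformly in the time arguments
\cite[Section 2.2]{nu}. So $G=X_t/\sqrt t$ has Malliavin derivatives of every
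positive order with bounds of the same kind, uniformly in $t$. By (\ref{mal})
and $\inf\sigma>0$, $\|\mathsf DG\|^{-1}$ has bounded moments. Now iterate $q$
times the formula
$E[\psi'(G)A]=E[\psi(G)\,\boldsymbol\delta(A\,\mathsf DG/\|\mathsf DG\|^2)]$,
where $\boldsymbol\delta$ is the Skorohod integral \cite[Section 2.1]{nu},
starting from $A=g(X_t)$. Each step gains a factor $(|\xi|\sqrt t)^{-1}$.
Meyer's inequalities and integration over $\Lambda$ give (ii).
\end{proof}

By stationarity and (ii) with $t=1$, the Fourier transforms of $p$ and $p\mu$
decay faster than any power. In particular $p$ is bounded and smooth on $\R$.

\begin{lemma}\label{l6}
Let $0<\tau<\infty$ and $Tb\to\infty$. Fix $m$, put
$B_t=W_{t\Delta}/\sqrt\Delta$, and call $[t_{jm},t_{jm+m}]$ block $j$.

(i) Given $U_0=u$, $U_{t\Delta}-\sU_t\to0$ in probability, locally uniformly in
$t$.

(ii) If $|\psi_n(U_0)|\le C(1+|X_0|)^q\jb{U_0}^{-2}$, then
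$\limsup b^{-1}E\psi_n(U_0)\le p_0\int\limsup\psi_n$.

(iii) Let $(S_j)$ be stationary martingale differences, with $S_j$ determined
by the path on block $j$, $E|S_0|^4\le Cb$ and $b^{-1}ES_0S_0^\top\to\Sigma$.
Then, summing over $j<\lfloor n/m\rfloor$,
\[
(nb)^{-1}\sum S_jS_j^\top\stackrel p\to\Sigma/m,\qquad
(nb)^{-1/2}\sum S_j\stackrel d\to N(0,\Sigma/m),
\]
and $(nb)^{-1/2}\max|S_j|\to0$ in $L^4$.
\end{lemma}

\begin{proof}
On an interval of length $O(\Delta)$, jumps larger than $\delta$ are absent with
probability tending to one, and their compensator is $O(\Delta)$. The other
jumps have variance $O(\Delta\int_{|z|\le\delta}z^2f\,dz)$. So
$\Lambda_{t\Delta}/b\to0$ in probability, locally uniformly, and (i) follows
from the continuity of $\sigma$. Part (ii) follows from (\ref{loc2}) and
Fatou's lemma. In (iii), the first limit follows from (\ref{mix}) and the last
from $n(nb)^{-2}b\to0$. These are the hypotheses of the martingale central
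limit theorem.
\end{proof}

\subsection{The proof of Theorem \ref{t1}}

\begin{proof}
Let $N^\mu$ be the martingale part of $X$, and
$N^M=\int\!\!\int c^2(X_{s-},z)\,r(ds,dz)$. Then $[X]=\int M(X_s)ds+N^M$. Put
$w_i^\mu=\lambda_{i+1}$ and $w_i^M=\lambda_{i+1}\lambda_i^*$, where
$\lambda_i^*=\lambda_{i+1}+2\lambda_{i+2}$. For $g\in\{\mu,M\}$, the function
$w_i^g$ is nonnegative, is supported in $[t_i,t_{i+2}]$, and satisfies
\[
\int w_i^g=\Delta,\qquad\sum_{i\in\mathbb Z}w_i^g=1 .
\]
For $g=M$ the sum is $(\sum_i\lambda_i)^2$. By the product formula,
\begin{equation}\label{dec}
\Delta R_i^g=\int w_i^g\,g(X_s)\,ds+\int w_i^g\,dN^g+\int A_i(s-)\,dX_s .
\end{equation}
Here $A_i=0$ if $g=\mu$. If $g=M$, then
\[
A_i(s)=\lambda_i^*(s)\int_{t_i}^s\lambda_{i+1}\,dX
+\lambda_{i+1}(s)\int_{t_i}^s\lambda_i^*\,dX ,
\]
which is supported in $[t_i,t_{i+3}]$ and bounded by $C\Omega_i$.

Take $\omega_i$ and $\psi$ from Lemma \ref{l2} with $j\in\{0,1\}$, and write
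$\mathsf S(\xi_i)=(nb)^{-1}\sum_i\omega_i\xi_i$. Note that $\omega_i$ is
$\cF_{t_i}$-measurable. Call a term negligible if it is
$o_P(b^2+(Tb)^{-1/2})$. For uniformly bounded deterministic $\alpha_i$
supported in $[t_i,t_{i+3}]$,
\begin{equation}\label{small}
\mathsf S\Big(\int\alpha_i\,dX\Big)=O_P(\Delta).
\end{equation}
Indeed, by (\ref{w1}) the drift part is $O(\Delta)$ in $L^1$, and the
martingale part has variance $O(\Delta^2/(Tb))$.

\emph{The third term of (\ref{dec}).} By (\ref{w1}),
$\mathsf S(\Delta^{-1}\int A_i(s-)\,dN^\mu_s)$ has variance $O(\Delta/(Tb))$.
Local smoothness and linear growth give $|\mu(y)-\mu(x)|\le C|y-x|$ for all
$y$. So replacing $\mu(X_s)$ by $\mu(x)$ in the drift part costs
$O_P(\Delta+b\sqrt\Delta)$. By Fubini's theorem,
$\Delta^{-1}\int A_i\,ds=\int\alpha_i\,dX$ with $\alpha_i$ as in
(\ref{small}). Hence the third term is negligible.

\emph{The first term.} Write
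\[
g(y)=g(x)+g'(x)(y-x)+\{\tfrac12g''(x_0)+\epsilon_n(y)\}(y-x)^2 .
\]
Since $g$ grows at most quadratically, $\epsilon_n$ is uniformly bounded. For
each $\delta>0$, $|\epsilon_n(y)|\le\delta+C_\delta|y-x|$ for large $n$.

Both $\Delta^{-1}\int w_i^gX_s\,ds$ and $\tX_{i+1}$ are averages of $X$ over
$[t_i,t_{i+2}]$, so their difference is covered by (\ref{small}). At $y=X_s$,
the quadratic term differs from $\frac12g''(x_0)b^2u_i^2$ by at most
\[
C(\Omega_i^2+b|u_i|\Omega_i)+b^2u_i^2|\epsilon_n(X_s)| .
\]
By (\ref{w1}) this contributes $o_P(b^2)$. By Lemma \ref{l2},
$\mathsf S(u_i^2)\stackrel p\to p_0\int u^2\psi$.

\emph{The second term.} Its contribution is
$(Tb)^{-1}\int\sum_i\omega_iw_i^g\,dN^g$. Except within $O(\Delta)$ of $0$ and
$T$, the integrand at time $s$ is a predictable convex combination of the
$\omega_i$ with $t_i\le s\le t_{i+2}$. By (\ref{w2}) and the isometry,
replacing it by $\psi(U_{s-})$ causes an error of variance $o(1/(Tb))$.

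Altogether, up to negligible terms,
\begin{multline*}
\mathsf S\big(R_i^g-g(x)-g'(x)(\tX_{i+1}-x)\big)\\
=\frac{b^2}2g''(x_0)\,p_0\int u^2\psi+\frac1{Tb}\int_0^T\psi(U_{s-})\,dN_s^g .
\end{multline*}
Since $|u_{i+1}-u_i|\le2\Omega_i/b$, Lemma \ref{l2} also gives
\[
\frac1n\sum_iK_i\binom1{u_i}(1,\ u_{i+1})\stackrel p\to
p_0\Big(\int u^{j+l}k_0\Big)_{j,l=0,1}.
\]
The limit is invertible, and the first row of its inverse maps $(k_0,uk_0)$ to
$k_1/p_0$. Solving (\ref{iv}) yields
\begin{equation}\label{lin}
\hat g_n(x)-g(x)=\frac{b^2B_*}2g''(x_0)
+\frac1{p_0Tb}\int_0^Tk_1(U_{s-})\,dN_s^g+o_P\big(b^2+(Tb)^{-1/2}\big).
\end{equation}
This proves consistency.

Consider the vector martingale
$(Tb)^{-1/2}\int_0^{tT}k_1(U_{s-})\,d(N^\mu,N^M)_s$. By (\ref{lln}), its
predictable covariation tends to
$tp_0V_*\left(\begin{smallmatrix}M&C_3\\C_3&C_4\end{smallmatrix}\right)(x_0)$.
The sum of the fourth powers of its jumps has expectation $O(1/(Tb))$, which
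gives the Lindeberg condition. The martingale central limit theorem
\cite[Section VIII.3]{js} now gives the limit law.

In the interior, $k_1=k_0$. At the boundary, the first three moments of $k_0$
are $1$, $\kappa+2$ and $5\kappa+6$. Thus
$k_1(u)=k_0(u)(\kappa+2-u)/(\kappa+1)$ and
$B_*=\{(\kappa+2)^2-5\kappa-6\}/(\kappa+1)=\kappa-2$. Moreover,
$k_0^2(y-\kappa)$ is $\Gamma(2\kappa+1)/\{2^{2\kappa+1}\Gamma^2(\kappa+1)\}$
times the Gamma density with shape $2\kappa+1$ and scale $1/2$. Under this
density, $(2\kappa+2-y)^2$ has mean $(\kappa+1)(\kappa+5/2)$. This gives $V_*$.
\end{proof}

\subsection{The proof of Proposition \ref{p1}}

\begin{proof}
The estimator of \cite{sw} equals $(S_2Q_0-S_1Q_1)/(S_0S_2-S_1^2)$, where
\[
S_j=\frac1n\sum_iK_{x,h}(\tX_{i-1})(\tX_i-x)^j,\qquad
Q_j=\frac1n\sum_iK_{x,h}(\tX_{i-1})(\tX_i-x)^j\frac{D_i}\Delta .
\]
The process is Gaussian and $\tX_{i-1}\sim N(0,1+O(\Delta))$. Given
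$\tX_{i-1}=y$, both $\tX_i-y$ and $X_{t_{i-1}}-y$ are $O(\sqrt\Delta(1+|y|))$
in every $L^q$. So replacing $\tX_i$ by $\tX_{i-1}$ in $S_j$ costs
$O_P(\sqrt\Delta)=o_P(h)$. After this replacement, $S_j$ has standard deviation
$O(b^j/\sqrt{Tb})=O(b^jh)$ by (\ref{mix}). About $x$, the kernel has first
moment $h$, second moment $xh+2h^2$ and third absolute moment $O(h^{3/2})$.
Taylor expansion of the density gives, in probability,
\[
S_0\to p(x),\qquad S_1/h\to p(x)+xp'(x),\qquad S_2/h\to xp(x).
\]

Given $\cF_{t_{i-1}}$ and $X_{t_{i-1}}=y$, the variables $\tX_i$ and
$D_i/\Delta$ have means $y(1+O(\Delta))$ and $-y(1+O(\Delta))$. Their
covariance is $2\int_0^1s(1-s)ds+O(\Delta)=\frac13+O(\Delta)$. The
conditionally centred summands of $Q_j$ are orthogonal at lags two and more, so
their average has variance $O(1/(Tb))$. Hence $Q_0\to p(x)\mu(x)$ and
$Q_1\to p(x)/3$ in probability. Since $p'(x)=-xp(x)$, the claim follows.
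\end{proof}

\subsection{The proof of Theorem \ref{t2}}

\begin{proof}
\emph{Part (ii).} Lemma \ref{l4} gives $V(\tau)>V(0)$. In the interior,
$|\widehat k_\ell(\xi)|^2$ is a nonzero polynomial times $e^{-\xi^2}$. By Lemma
\ref{l4}, $V(\tau)$ is then finite exactly when $\tau v_*<1$. At the boundary,
$V(\tau)<\infty$ with $\tau>0$ would give
$\int|\widehat k_\ell|^2e^{\tau v_*\xi^2}d\xi<\infty$. Then $k_\ell$ would
agree almost everywhere with an entire function. This is impossible, because it
is nonzero and vanishes on a half line.

\emph{Part (i).} Let $P=P_{n,0}$ and
$Z_n(g)=(Tb)^{-1/2}\int_0^Tg(U_s)\sigma(X_s)^{-1}dW_s$. For the whole path,
Girsanov's theorem and (\ref{lln}) give
\begin{equation}\label{lan}
\log\frac{dP_{n,g}}{dP}=Z_n(g)-\frac{p_0\|g\|^2}{2\sigma_0^2}+o_P(1),\qquad
Z_n(g)\stackrel d\to N\Big(0,\frac{p_0\|g\|^2}{\sigma_0^2}\Big).
\end{equation}

Assume first that $0<\tau<\infty$, and fix $g\in\mathcal S_0$ and $m$. Adding
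data preserves regularity. So we may assume that $m$ divides $n$, and that
$\Lambda$ and the values of $X$ at the ends of all blocks are observed. Let
$\mathcal G_j$ be generated by the two end values, the $m$ averages and the
increments of $\Lambda$ in block $j$. Put $\epsilon=(nb)^{-1/2}$ and
\[
\eta_j=\int_{jm}^{jm+m}\frac{g(U_{t\Delta})}{\sigma(X_{t\Delta})}\,dB_t,
\qquad S_j=E[\eta_j\mid\mathcal G_j].
\]
By the Markov property, the $S_j$ are martingale differences. Since $p$ is
bounded, $ES_0^4\le E\eta_0^4\le Cb$.

\emph{Firstly}, we show that
\begin{equation}\label{info}
\limsup_n b^{-1}ES_0^2\le
p_0\sigma_0^{-2}\,\WW\big[\WW(\eta(g)\mid\mathcal A_m^+)^2\big].
\end{equation}
We use the following result of Aleksandrova, Bogachev and Pilipenko \cite{abp};
see also \cite[Section 9.6]{bo}. Let $G_n\to G$ in the Gaussian Sobolev space
$\mathbb D^{1,q}(\R^d)$, $q\ge d$, and let $\mathsf DG$ be almost surely
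surjective. Then, for every event $A$, the measures $P(A,\,G_n\in\cdot)$
converge in total variation to $P(A,\,G\in\cdot)$. By linearity and density,
the same holds for $E[Z;\,G_n\in\cdot]$ whenever $Z\in L^1$.

Fix $U_0=u$ and a sequence of paths of $\Lambda$ with
$\sup_{t\le m}|\Lambda_{t\Delta}|/b\to0$. Regard
$G_n=(u_1,\dots,u_m,U_{m\Delta})$ as a functional of $B$. It tends in every
$L^q$ to the nondegenerate Gaussian vector
$G=(\bar\sU_1,\dots,\bar\sU_m,\sU_m)$. By (\ref{mal}), the derivative of
$U_{t\Delta}$ with respect to $B$ tends to $\sqrt\tau\,1_{[0,t]}$ in every
$L^q$. So $G_n\to G$ in every $\mathbb D^{1,q}$. Also
$\eta_0\to\eta(g)/\sigma_0$ in $L^4$.

Apply the quoted result to $Z=\eta(g)-E[\eta(g)\mid G]$. As
$E[Z;\,G\in\cdot]=0$, we get $E[Z\mid G_n]\to0$ in $L^1$, and hence in $L^2$
because $Z\in L^4$. Therefore
\[
\limsup_n E\big[E(\eta_0\mid G_n)^2\big]\le
\sigma_0^{-2}E\big[E(\eta(g)\mid G)^2\big].
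\]
The expectation on the left is bounded uniformly in $\Lambda$, and
$\sup_{t\le m}|\Lambda_{t\Delta}|/b\to0$ in probability. So the same bound
holds after integration over $\Lambda$. By (\ref{loc1}),
$E_0\eta_0^2\le C(1+|X_0|)^2\jb{U_0}^{-2}$. Lemma \ref{l6}(ii) now gives
(\ref{info}).

\emph{Secondly}, we expand the likelihood of the augmented data. Pass to a
subsequence along which $(mb)^{-1}ES_0^2\to I_m$. For $s\in\R$, let
$\mathcal E_j$ be the Girsanov factor of $P_{n,sg}$ on block $j$. The blocks
are conditionally independent given their end values, so the likelihood ratio
is $\prod_jE[\mathcal E_j\mid\mathcal G_j]$. Since $g/\sigma$ is bounded,
$E(\mathcal E_j-1-s\epsilon\eta_j)^2\le C\epsilon^4$. Hence
\[
E[\mathcal E_j\mid\mathcal G_j]=1+s\epsilon S_j+\varrho_j ,
\]
where the $\varrho_j$ are martingale differences with
$\sum_jE\varrho_j^2\le C/(nb^2)=O(1/T)$. By Lemma \ref{l6}(iii), the log
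likelihood ratio equals
\[
s\epsilon\sum_jS_j-\tfrac12s^2I_m+o_P(1),\qquad
\epsilon\sum_jS_j\stackrel d\to N(0,I_m).
\]

\emph{Finally}, note that
$\sqrt{Tb}\{\theta_n(\mu_{n,sg})-\theta_n(\mu)\}=s(k_\ell,g)$. Let
$(k_\ell,g)\ne0$. If $I_m=0$, the laws merge in total variation and no regular
estimator exists. Otherwise H\'ajek's convolution theorem
\cite[Section 3.11]{vw} says that the limit $\mathcal L$ of a regular estimator
has $N(0,(k_\ell,g)^2/I_m)$ as a convolution factor. By (\ref{info}) and Lemma
\ref{l3}, $\limsup_mI_m\le p_0I(g,g)/\sigma_0^2$. Take $g=\gamma_\tau$ from
Section 4. As $\chi_a^2\le\chi_a$,
\[
\frac{(k_\ell,g)^2}{I(g,g)}\ge
\frac1{2\pi}\int\frac{\chi_a(\xi)|\widehat k_\ell(\xi)|^2}{J(\tau\xi^2)}\,d\xi
\to V(\tau)\qquad(a\to\infty).
\]
So $\widehat{\mathcal L}(t)e^{vt^2/2}$ is a characteristic function for every
$0\le v<\sigma_0^2V(\tau)/p_0$. If $V(\tau)=\infty$, this contradicts the
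continuity of $\widehat{\mathcal L}$ at zero. If $V(\tau)<\infty$, L\'evy's
continuity theorem gives the claim.

For $\tau=0$, apply this last argument to the whole path, using (\ref{lan}).
For $\tau=\infty$, refine the grid so that $\sigma_0^2\Delta/b^2\to14$. This
adds data, and $V(14)=\infty$.
\end{proof}

\subsection{The proof of Theorem \ref{t3}}

\begin{proof}
Fix $a$ and $m$, and work under $P$. Until the last step, $\tau\in(0,\infty)$
denotes the limit of $\sigma_0^2\Delta/b^2$ after thinning. Thus
$b\asymp\sqrt\Delta$, and $n$ is at most a power of $1/\Delta$.

\emph{Step 1: the pilots.} For $t=j\Delta$, the variable $R_{0j}$ is the sum of
\[
\int_1^3(1-|s-2|)\mu(X_{ts})\,ds
\]
and a stochastic integral over $[t,3t]$ with conditional variance at most
$C(1+X_t^2)/\Delta$. Apply (\ref{mix}) to the first part and orthogonality at
large lags to the second. With Lemma \ref{l1} for $\delta=\varepsilon$, this
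gives $\operatorname{Var}P_e(y)\le C/(T\varepsilon)$ for $y$ near $x_0$.

For the mean, put $\Xi_s=X_0+\int_0^s(1-v)_+\,dX_{tv}$, so that $\Xi_s=Z_{0j}$
for $s\ge1$. The process $(\Xi_s,X_{ts})$ has generator $t\mathcal K_s$. With
$w=(1-s)_+$ and $\partial=w\partial_1+\partial_2$,
\begin{align*}
\mathcal K_s\Phi(y_1,y_2)={}&\mu(y_2)\partial\Phi
+\tfrac12\sigma^2(y_2)\partial^2\Phi\\
&+\int\!\!\int_0^1(1-v)\,\partial^2\Phi(y_1+vwz,\,y_2+vz)\,dv\,z^2f(z)\,dz .
\end{align*}
This operator does not depend on $t$. Say that $\Phi$ has size $A$ if, for
every $l$, its derivatives of order $l$ are bounded by
$c_lA\varepsilon^{-l}(1+|y_2|)^{c_l}$. Then $\mathcal K_s$ multiplies the size
by $\varepsilon^{-2}$. For $g\in\{1,\mu\}$, the function
$\Phi=H_\varepsilon(y_1-y)g(y_2)$ has size $\varepsilon^{-1}$.

Apply Dynkin's formula $\ell+2$ times. It shows that $E\Phi(\Xi_s,X_{ts})$ is a
polynomial in $t$ of degree at most $\ell+1$, with constant term
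$E\Phi(X_0,X_0)$, plus a remainder
\[
O\big(\varepsilon^{-1}(\Delta/\varepsilon^2)^{\ell+2}\big)=O(b^{\ell+3/2}).
\]
The binomial weights in $P_e$ keep the constant term and remove the other
powers. Because $\widehat{pg}$ decays rapidly and $\widehat H=1$ on $[-1,1]$,
the constant term is $p(y)g(y)+O(\varepsilon^q)$ for every $q$.

By Taylor's formula, $\sum_l\pi_l\mu(x+lb)=\theta_n(\mu)+O(b^{\ell+2})$. Since
$b/\varepsilon\to0$ and $Tb^{2\ell+3}=O(1)$, we conclude that
\[
\sqrt{Tb}\{\check\theta-\theta_n(\mu)\}\stackrel p\to0,\qquad
P_0(x)\stackrel p\to p_0 .
\]

Next, $\bar B_2-\bar B_1$ has variance $2/3$. By (\ref{mix}) and Lemma
\ref{l6}(i),(ii), the two sums in $\check\sigma^2$, divided by $nb$, tend to
$\pi p_0e^{-\sigma_0^2/3}$ and $\pi p_0$. So
$\check\sigma\stackrel p\to\sigma_0$.

\emph{Step 2: conditional means of the correction.} Consider any statistic
\[
F_j=\int_0^m\psi_t\big(L_t(u_{jm+1},\dots,u_{jm+m})\big)\,dt ,
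\]
where the $\widehat\psi_t$ have a common compact support in
$\R\setminus\{0\}$ and uniformly bounded derivatives of each order. The
summands of $A_n(\nu)$ and of $\partial_\nu A_n(\nu)$ have this form, uniformly
in $\nu\in[\tau/2,2\tau]$.

By Fourier inversion, $\bar F_j:=E_{t_{jm}}F_j$ equals
\[
\frac1{2\pi}\int_0^m\!\!\int\widehat\psi_t(\xi)\,e^{i\xi(y-x)/b}
g_{t,\xi}(y)\,d\xi\,dt\quad\text{at }y=X_{t_{jm}},
\]
where $g_{t,\xi}(y)=E\exp\{i\xi(L_t(\tX_1(y),\dots,\tX_m(y))-y)/b\}$. The
coefficients of $L_t$ sum to one. So, by Lemma \ref{l5}(i), each derivative of
$g_{t,\xi}$ is bounded uniformly in $n$. Let $j_1=\lfloor1/(m\Delta)\rfloor$.
For $j\le j_1$ and every $q$, Lemma \ref{l5}(ii) and (\ref{loc1}) give
\[
|E_0F_j|\le C(1+|X_0|)^C\min\big\{(1+j)^{-q},\ (1+j)\jb{U_0}^{-2}\big\}.
\]
Multiply the two bounds and use (\ref{loc2}). For every $q$,
\begin{equation}\label{decay}
\|E_0F_j\|_{L^2(P)}\le C\sqrt b\,(1+\min(j,j_1))^{-q}.
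\end{equation}
The case $j>j_1$ follows from the case $j=j_1$, by stationarity and contraction
of conditional expectations. Also by stationarity,
\begin{equation}\label{rem}
E\Big(\frac1{\sqrt{nb}}\sum_j\bar F_j\Big)^2\le
\frac2{mb}\|E_0F_0\|_{L^2(P)}\sum_{j<n}\|E_0F_j\|_{L^2(P)} .
\end{equation}
By (\ref{decay}), the right side is bounded, and the terms with $j>j_1$
contribute $o(1)$.

The $F_j-\bar F_j$ are martingale differences with variance $O(b)$. It follows
that $E|\partial_\nu A_n(\nu)|^2\le C$ on $[\tau/2,2\tau]$. On this interval,
\[
|A_n(\nu)-A_n(\tau)|^2\le|\nu-\tau|\int_{\tau/2}^{2\tau}|\partial_vA_n(v)|^2dv .
\]
Together with Step 1, this gives
\begin{equation}\label{main}
\sqrt{Tb}\{\hat\theta_n^{a,m}-\theta_n(\mu)\}
=\frac{\sigma_0}{p_0}A_n(\tau)+o_P(1).
\end{equation}

\emph{Step 3: the joint limit.} Now let $F_j$ be the summands of $A_n(\tau)$,
and put $\gamma=\gamma_\tau$. Let $f_j(u)$ be the mean of the same functional of
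$\sU$, given $\sU_0=u$. By Lemma \ref{l6}(i),(ii),
$b^{-1}E(E_0F_j)^2\to p_0\|f_j\|^2$.

For $t\in[jm,jm+m]$, let $\mathsf m_t$ be the interpolation of $\sU_t$ from
that block. Then
$\operatorname{Var}(\mathsf m_t-u)+\operatorname{Var}(\sU_t-\mathsf m_t)
\ge\tau t/2$. By (\ref{F}),
\[
|\widehat f_j(\xi)|\le\frac{\sqrt\tau}2|\xi\widehat\gamma(\xi)|
\int_{jm}^{jm+m}e^{-\tau\xi^2t/4}\,dt .
\]
Since $\widehat\gamma$ vanishes near zero, $\sum_j\|f_j\|\le C_a$, with $C_a$
independent of $m$. By (\ref{decay}) and dominated convergence, the upper limit
of (\ref{rem}) is at most $2p_0C_a^2/m$.

Let $g\in\mathcal S_0$, and apply Lemma \ref{l6} to $(F_j-\bar F_j,\eta_j)$,
with $\eta_j$ as in the proof of Theorem \ref{t2}. An incomplete last block is
negligible. So the pair $\big((nb)^{-1/2}\sum_j(F_j-\bar F_j),\,Z_n(g)\big)$ is
asymptotically centred normal, with covariance
\[
\frac{p_0}m\begin{pmatrix}
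\WW[(F^\gamma)^2]-\|f_0\|^2&\WW[F^\gamma\eta(g)]/\sigma_0\\
\WW[F^\gamma\eta(g)]/\sigma_0&m\|g\|^2/\sigma_0^2
\end{pmatrix}.
\]
Let $m\to\infty$, and use Lemma \ref{l3} and (\ref{main}). The pair
$(\sqrt{Tb}\{\hat\theta_n^{a,m}-\theta_n(\mu)\},\,Z_n(g))$ then has a centred
normal limit. Its first component has variance
$\sigma_0^2I(\gamma,\gamma)/p_0$, and the covariance is $I(\gamma,g)$.

\emph{Step 4: removing the cutoff.} We have
\[
I(\gamma,g)=\frac1{2\pi}\int\chi_a\widehat k_\ell\,\overline{\widehat g},\qquad
I(\gamma,\gamma)=\frac1{2\pi}\int
\frac{\chi_a^2(\xi)|\widehat k_\ell(\xi)|^2}{J(\tau\xi^2)}\,d\xi .
\]
As $a\to\infty$, the first tends to $(k_\ell,g)$. If the original $\tau$ is
positive, the second tends to $V(\tau)$ by dominated convergence. If the
original $\tau$ is zero, the argument of $J$ is at most $\sigma_0^2a^{-1/2}$ on
the support of $\chi_a$, so the second tends to $V(0)$.

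Since $EZ_n(g)^2\le C\|g\|^2$, the joint limit extends from $\mathcal S_0$ to
all Schwartz functions $g$. By (\ref{lan}) and Le Cam's third lemma, the limit
of the first component under $P_{n,g}$ is shifted by $(k_\ell,g)$. This equals
$\sqrt{Tb}\{\theta_n(\mu_{n,g})-\theta_n(\mu)\}$, which proves the first
assertion.

A diagonal choice of $a_n,m_n$ gives the joint limit for all $g$ in a countable
dense subset of $\mathcal S_0$. The bound on $EZ_n(g)^2$ extends it to every
Schwartz function, and the third lemma gives regularity.
\end{proof}

\end{document}
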